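# Entropy Factorisation and Linear Convergence of Bethe Minimisation on Log-Concave Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimisation of the Bethe free energy, the variational problem behind loopy belief propagation, for continuous graphical models. This problem is not convex, and the general guarantees for its descent algorithms give neither a rate nor global optimality. We prove that for smooth log-concave factors and strongly log-concave priors, the Bethe free energy satisfies an entropy factorisation inequality and a log-Sobolev inequality. These hold on every factor graph, for variables of any dimension and factors of any arity, with no weak-coupling or diagonal dominance condition. It follows that the propagation and scaling algorithm of Teh and Welling, run in random order, reduces the gap to the global minimum by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ sweeps, where $\kappa$ is a local condition number. We also obtain a linear rate for a single-loop scheme. For the local-field Langevin equation we obtain an exponential rate at every degree, where the known non-Gaussian rate covers degree two. Belief propagation itself can diverge on these models for every amount of damping.

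## 1 Introduction

A basic problem in probabilistic inference is to approximate the marginals of a density that is a product of local factors. Loopy belief propagation (BP) does so by passing messages between factors and variables. Its fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2005).

BP need not converge. The standard guarantees require weak interactions (Mooij and Kappen, 2007) or a walk-summable Gaussian model (Malioutov et al., 2006). For the zero-temperature version on convex objectives they require scaled diagonal dominance (Moallemi and Van Roy, 2010; Zhang and Fu, 2019). Ding et al. (2025) note that rates for nonlinear models with higher-order factors are essentially missing beyond such conditions. Their own methods compute minimisers rather than marginals.

Failures of convergence led to algorithms that descend the Bethe free energy directly. They include belief optimisation (Welling and Teh, 2001), unified propagation and scaling (UPS; Teh and Welling, 2001) and double-loop methods (Yuille, 2002; Heskes et al., 2003). Their guarantees concern stationary points. Complexity bounds are available for binary pairwise models, for approximate stationary points (Shin, 2012) and, in the attractive case, for the global optimum (Weller and Jebara, 2014; Koehler, 2019).

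For log-concave targets, linear rates are now known for mean-field variational inference (Arnese and Lacker, 2024; Lavenant and Zanella, 2024) and for the Gibbs sampler (Ascolani et al., 2024). Those proofs rest on displacement convexity, which the Bethe problem lacks (Example 2). To our knowledge, the closest result for the Bethe problem is that of Hu and Ramanan (2024). They study a Langevin-type flow on regular trees and obtain a log-Sobolev inequality and an exponential rate for degree two, where the tree is a line.

Here we treat all smooth log-concave factor graphs. The paper makes two contributions.

- We bound the Bethe optimality gap by a sum of single-variable defects, measured in relative entropy or in Fisher information (Section 3). The constants do not depend on the number or the dimension of the variables.
- We deduce global linear convergence of UPS and of a single-loop scheme, and exponential convergence of regular solutions of the local-field equation (Section 4).

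**Notation.** We write $H$ for differential entropy, $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The relative Fisher information is $I(\rho\|\nu)=4\int|\nabla\sqrt{\rho/\nu}|^2d\nu$, taken to be infinite if the weak gradient does not exist. A function is $L$-smooth if its gradient is $L$-Lipschitz. Laws are identified with their densities.

## 2 Belief Propagation and the Bethe Free Energy

The target is
$$\pi(x)\propto e^{-F(x)},\qquad F(x)=\sum_{i=1}^n f_i(x_i)+\sum_a f_a(x_a),\qquad x_i\in\mathbb R^{q_i}.$$
Each factor $a$ involves a set of $|a|$ variables, and several factors may involve the same set. Variable $i$ belongs to $d_i\ge1$ factors, and $\Delta=\max_i d_i$. We take the factor graph to be connected, since components can be treated separately.

Given messages $m_{a\to i}:\mathbb R^{q_i}\to\mathbb R$, set $V_i=f_i+\sum_{a\ni i}m_{a\to i}$. The BP update is
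$$\mathcal B(m)_{a\to i}(x_i)=-\log\int\exp\Big(-f_a(x_a)-\sum_{j\in a\setminus i}(V_j-m_{a\to j})(x_j)\Big)dx_{a\setminus i},\tag{1}$$
normalised to vanish at the origin. The associated beliefs are
$$b_i\propto e^{-V_i},\qquad b_a\propto\exp\Big(-f_a-\sum_{i\in a}(V_i-m_{a\to i})\Big).\tag{2}$$

A family $b=((b_i),(b_a))$ of laws is *consistent* if $b_i$ is the marginal of $b_a$ whenever $i\in a$. Let $\mathcal M$ be the set of consistent families with finite entropies and second moments. The Bethe free energy on $\mathcal M$ has the two equivalent forms
$$\mathcal F(b)=\sum_a\big[\mathbb E_{b_a}f_a-H(b_a)\big]+\sum_i\big[\mathbb E_{b_i}f_i+(d_i-1)H(b_i)\big],\tag{3}$$
$$\mathcal F(b)=\sum_a\big[\mathbb E_{b_a}f_a+\mathrm{KL}(b_a\|\otimes_{i\in a}b_i)\big]+\sum_i\big[\mathbb E_{b_i}f_i-H(b_i)\big].\tag{4}$$
Optimising the factor beliefs gives the reduced free energy
$$\mathcal G(b)=\inf\{\mathcal F(\tilde b):\tilde b\in\mathcal M,\ \tilde b_i=b_i\text{ for all }i\}.$$

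The usual remedy for oscillations of BP is the damped update $m\leftarrow(1-\lambda)m+\lambda\mathcal B(m)$ with $0<\lambda\le1$. It does not suffice, even for convex quadratic factors.

**Example 1 (No amount of damping suffices).** Take scalar variables $x_j$ and $y_{jk}$, for $1\le j\le11$ and $1\le k\le21$. Each has potential $\frac\alpha2(\cdot)^2$ with $\alpha=1/200$. The factors are $\frac12(x_j-y_{jk})^2$ for all $j,k$, and $\frac12(\sum_jy_{jk})^2$ for all $k$.

Consider messages $(\cdot-\nu_r)^2/(2s_r)$, up to constants. Here $r=1$ labels messages from a sum factor to $y$, $r=2$ those from a pair factor to $x$, and $r=3$ those from a pair factor to $y$. Then (1) reads
$$s_1^+=1+\frac{10s_3}{1+\alpha s_3},\qquad s_2^+=1+\frac{s_1}{1+\alpha s_1},\qquad s_3^+=1+\frac{s_2}{20+\alpha s_2},$$
$$\nu_1^+=-\frac{10\nu_3}{1+\alpha s_3},\qquad \nu_2^+=\frac{\nu_1}{1+\alpha s_1},\qquad \nu_3^+=\frac{20\nu_2}{20+\alpha s_2}.$$
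The first map sends $[1,23]\times[1,24]\times[1,2.2]$ into itself, so it has a fixed point there. At this point $\nu^+=B\nu$, where $B$ has characteristic polynomial $z^3+M$ and
$$M\ge \frac{10}{1.115\cdot1.006\cdot1.011}>8.$$
The eigenvalues $M^{1/3}(1\pm\sqrt{-3})/2$ have real part larger than one. Hence $(1-\lambda)\mathrm{Id}+\lambda B$ has spectral radius larger than one for every $\lambda\in(0,1]$. Damped BP therefore has unbounded orbits starting arbitrarily close to the fixed point $\nu=0$.

## 3 Entropy factorisation

All our results hold under the following condition.

**Assumption 1.** Each $f_i$ is $\alpha$-strongly convex and $L_i$-smooth, with $\alpha>0$. Each $f_a$ is convex and $L_a$-smooth. We set
$$L=\max_i\Big(L_i+\sum_{a\ni i}|a|L_a\Big),\qquad\kappa=L/\alpha .$$

No upper bound is placed on $\kappa$. The assumption covers Example 1, Bayesian logistic regression with independent Gaussian priors and any design, and random fields with Gaussian observations and Huber couplings.

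Subtract from each $f_a$ its tangent plane at the origin and distribute that affine function among the $f_i$. This leaves $F$, $\mathcal F$ and the constants unchanged, and shifts the messages by linear functions. We may thus assume
$$f_a\ge0,\qquad\nabla f_a(0)=0 .$$
The last bracket in (4) is, up to a constant, the relative entropy of $b_i$ with respect to the law proportional to $e^{-f_i}$. So (4) extends to a weakly lower semicontinuous function of consistent families. It is finite exactly on $\mathcal M$ and has compact sublevel sets. In particular $\mathcal F$ attains its minimum, also when some of the $b_i$ are held fixed.

The first lemma provides the reference point of the analysis. Its proof is in Appendix A.1.

**Lemma 1 (BP preserves log-concavity).** If the messages $m$ are convex, then $\mathcal B(m)_{a\to i}$ is convex and $L_a$-smooth. Moreover, $\mathcal B$ has a convex fixed point $m^*$. Its beliefs $b^*$ belong to $\mathcal M$, and
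$$\nabla m^*_{a\to i}(x_i)=\mathbb E_{b_a^*}[\nabla_if_a\mid X_i=x_i].\tag{5}$$

Next we measure how far a family $b\in\mathcal M$ is from being a fixed point. The *star* at $i$ is the following random vector. Draw $X_i\sim b_i$. Then, independently for each $a\ni i$, draw a copy $X^a$ of the variables $a\setminus i$ from $b_a(\cdot\mid X_i)$. Write $X_\partial=(X^a)_{a\ni i}$, and let $p_i(\cdot\mid y)$ be the law of $X_i$ given $X_\partial=y$. The conditional law prescribed by the model is
$$\pi_i(x\mid y)\propto e^{-F_i(x,y)},\qquad F_i(x,y)=f_i(x)+\sum_{a\ni i}f_a(x,y^a).$$
Define the defects
$$D_i(b)=\mathbb E\,\mathrm{KL}\big(p_i(\cdot\mid X_\partial)\,\|\,\pi_i(\cdot\mid X_\partial)\big),\qquad \mathcal I_i(b)=\mathbb E\,I\big(p_i(\cdot\mid X_\partial)\,\|\,\pi_i(\cdot\mid X_\partial)\big),$$
and put $D=\sum_iD_i$ and $\mathcal I=\sum_i\mathcal I_i$. By (1) and (2), the star of a BP fixed point has density $e^{-F_i(x,y)}$ times a function of $y$. Hence $D(b^*)=0$.

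The *star update* $U_i$ draws $X_i'\sim\pi_i(\cdot\mid X_\partial)$. It replaces $b_i$ by the law of $X_i'$, and replaces $b_a$ by the law of $(X_i',X^a)$ for each $a\ni i$. This is a Gibbs step in the pair approximation of statistical physics (compare Kikuchi, 1966). The following lemma is a discrete counterpart of the free energy monotonicity results of Shriver (2023) and Hu and Ramanan (2024).

**Lemma 2 (Star updates decrease the free energy).** If $b\in\mathcal M$, then $U_ib\in\mathcal M$ and $\mathcal F(U_ib)\le\mathcal F(b)-D_i(b)$.

*Proof.* The law of each $X^a$ is unchanged, so $U_ib$ is consistent. The law $\pi_i(\cdot\mid y)$ has an $\alpha$-strongly convex, $L$-smooth potential whose minimiser is Lipschitz in $y$. Its entropy is therefore bounded and its second moment is $O(1+|y|^2)$. So $(X_i',X_\partial)$ and its marginals have finite entropies and second moments.

The terms of (3) that change add up to
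$$\mathbb EF_i(X_i,X_\partial)-\Big[H(X_i)+\sum_{a\ni i}H(X^a\mid X_i)\Big].$$
Before the update the bracket equals $H(X_i,X_\partial)$, by conditional independence. After the update it is at least $H(X_i',X_\partial)$, by subadditivity. With $A_i(y)=-\log\int e^{-F_i(x,y)}dx$ we have
$$\mathbb EF_i(X_i,X_\partial)-H(X_i,X_\partial)=D_i(b)+\mathbb EA_i(X_\partial)-H(X_\partial).$$
The same identity holds for $X_i'$ with $0$ in place of $D_i(b)$. Subtracting proves the claim. ∎

Our main result states that these local decreases control the global gap. We write $\mathcal F^*=\mathcal F(b^*)$.

**Theorem 1 (Entropy factorisation and log-Sobolev inequality).** Under Assumption 1, $b^*$ is the unique minimiser of $\mathcal F$, and every $b\in\mathcal M$ satisfies
$$\sum_i\mathrm{KL}(b_i\|b_i^*)\le38\kappa^2D(b),\tag{6}$$
$$\mathcal G(b)-\mathcal F^*\le56\kappa^2D(b),\tag{7}$$
$$\mathcal F(b)-\mathcal F^*\le\sum_a\mathrm{KL}(b_a\|b_a^*)\le\Delta\min\Big\{38\kappa^2D(b),\ \frac{10\kappa}{\alpha}\mathcal I(b)\Big\}.\tag{8}$$

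The proof occupies Appendices A.2 and A.3. We extend $b$ to a Markov field on the universal cover of the factor graph. As Example 1 shows, boundary conditions on this tree can have a growing influence, so we do not argue by decay of correlations. We instead compare fields through couplings that respect the symmetries of the cover. For such couplings, convexity of the factors makes the gradient of the energy strongly monotone. The defect then bounds a transport distance to the field of $b^*$, and log-concavity converts this into a bound on the free energy.

**Example 2 (Gaussian models on two scalar variables).**

*(a) The factor $\Delta$ in the first bound of (8) is needed, up to a logarithm.* Take $f_i=x^2/2$ and $\Delta$ pair factors equal to zero, so that $\kappa=1$. Let each $b_a$ be standard bivariate normal with correlation $1/\sqrt2$. Then $\mathcal F(b)-\mathcal F^*=\frac\Delta2\log2$, whereas $D(b)=\log(1+\Delta)$.

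*(b) The constant in (7) is at least $\kappa/4$.* Take $f_i=\alpha x^2/2$ and one factor $\frac s2(x_1-x_2)^2$, so that $L=\alpha+4s$. Let $b$ be $\pi$ translated by $(1,1)$. Then $\mathcal G(b)-\mathcal F^*=\alpha$ and $D(b)=\alpha^2/(\alpha+s)$.

*(c) $\mathcal G$ is not displacement convex.* Take $f_i=\alpha x^2/2$ and $\Delta\ge3$ factors $\frac12(x_1-x_2)^2$. Along the Wasserstein geodesic $b_1=b_2=\mathcal N(0,s^2)$, each factor contributes
$$\min_{|r|<1}\Big[s^2(1-r)-\tfrac12\log(1-r^2)\Big]=\log s+O(1),\qquad s\ge1.$$
So $\mathcal G=\alpha s^2+(\Delta-2)\log s+O(1)$, with a remainder independent of $\alpha$. This is not convex in $s$ when $\alpha$ is small.

## 4 Convergence of Bethe minimisation

Let $S_0,S_1,\dots$ be i.i.d. random sets of variables, such that no two members of $S_t$ share a factor. Suppose that $\mathbb P(i\in S_t)\ge\beta>0$ for every $i$. One uniformly chosen variable gives $\beta=1/n$. A uniformly chosen class of a proper $\chi$-colouring gives a parallel method with $\beta=1/\chi$. A *sweep* consists of $1/\beta$ steps.

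Starting from any $b^0\in\mathcal M$, we consider two algorithms.

- **Star updates.** Obtain $b^{t+1}$ by applying $U_i$ to $b^t$ for all $i\in S_t$. There is no inner optimisation.
- **UPS.** Let $b^{t+1}$ minimise $\mathcal F$ subject to $b_j=b_j^t$ for all $j\notin R_t$. Here $R_t\supseteq S_t$ is any set determined by $S_0,\dots,S_t$.

Teh and Welling (2001) choose $R_t$ so that the clamped variables cut every cycle. The subproblem is then convex, and they solve it by iterative scaling. A single free variable is the simplest such choice.

**Theorem 2 (Global linear convergence).** Under Assumption 1, let $\mathcal E_t=\mathbb E\,\mathcal F(b^t)-\mathcal F^*$. For all $t\ge1$,
$$\mathcal E_t\le\Big(1-\frac{\beta}{56\kappa^2}\Big)^{t-1}\mathcal E_0\quad\text{for UPS},\qquad \mathcal E_t\le\Big(1-\frac{\beta}{38\Delta\kappa^2}\Big)^{t}\mathcal E_0\quad\text{for star updates}.$$
For both algorithms, $\sum_i\mathbb E\,\mathrm{KL}(b_i^t\|b_i^*)\le38\kappa^2\beta^{-1}\mathcal E_t$.

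*Proof.* If $i$ and $j$ share no factor, $U_i$ does not change the star at $j$. Write $U_S$ for the composition of the $U_i$ over $i\in S$. By Lemma 2, every $b\in\mathcal M$ satisfies
$$\mathcal F^*\le\mathbb E\,\mathcal F(U_{S_t}b)\le\mathcal F(b)-\beta D(b).\tag{9}$$
Combining (9) with (8) gives the rate for star updates.

In UPS, the family $U_{S_t}b^t$ is feasible for the subproblem, so $\mathcal F(b^{t+1})\le\mathcal F(U_{S_t}b^t)$. In particular $\mathcal E_1\le\mathcal E_0$. For $t\ge1$ the factor beliefs of $b^t$ are optimal given its node beliefs, so $\mathcal F(b^t)=\mathcal G(b^t)$. The rate follows from (9) and (7).

Finally, (9) gives $\beta D(b)\le\mathcal F(b)-\mathcal F^*$, and (6) yields the last claim. ∎

**Remark 1 (No warm start is needed).** Let $x^*$ minimise $F$, let $q=\sum_iq_i$, and let $b^0$ consist of the marginals of $\mathcal N(z,L^{-1}\mathrm{Id})$. Bound $\mathcal F(b^0)$ above using the $L$-smoothness of $F$. Bound (4) below using the tangent planes at $x^*$ and the strong convexity of the $f_i$. This gives
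$$\mathcal E_0\le\frac L2|z-x^*|^2+\frac q2\log\kappa .$$

We turn to continuous time. Let each factor run Langevin dynamics and send the conditional forces $u_{a\to i}(x_i)=\mathbb E_{b_a}[\nabla_if_a\mid X_i=x_i]$ as messages:
$$\partial_tb_a=\sum_{i\in a}\nabla_i\cdot\Big(b_a\Big[\nabla_i\log b_a+\nabla_if_a+\nabla f_i+\sum_{a'\ni i,\,a'\ne a}u_{a'\to i}\Big]\Big).\tag{10}$$
For two variables joined by $\Delta$ identical symmetric factors, (10) is the Markov local-field equation on the $\Delta$-regular tree. Lacker and Zhang (2023) studied its stationary solutions and left the long-time behaviour aside. Hu and Ramanan (2024), under their own assumptions on the potentials, proved well-posedness, an H-theorem, and an exponential rate for $\Delta=2$.

**Proposition 1 (Exponential convergence of the local-field equation).** Under Assumption 1, let $(b^t)_{t\ge0}$ be a curve in $\mathcal M$ such that
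$$\mathcal F(b^t)+\int_s^t\mathcal I(b^\tau)\,d\tau\le\mathcal F(b^s)\qquad\text{for all }s\le t.\tag{11}$$
Then
$$\mathcal F(b^t)-\mathcal F^*\le e^{-\alpha t/(10\Delta\kappa)}\big(\mathcal F(b^0)-\mathcal F^*\big).$$
Condition (11) holds with equality for every solution of (10) in $\mathcal M$ that is regular enough for (3) to be differentiated under the integral and integrated by parts.

*Proof.* The gap $E(t)=\mathcal F(b^t)-\mathcal F^*$ is non-increasing. With $\gamma=\alpha/(10\Delta\kappa)$, (8) and (11) give $E(t)\le E(s)/(1+\gamma(t-s))$. Iterating over finer and finer partitions of $[0,t]$ proves the rate.

For the second claim, set
$$e_i=\nabla\log b_i+\nabla f_i+\sum_{a\ni i}u_{a\to i},\qquad r_{a,i}=\nabla_i\log(b_a/b_i)+\nabla_if_a-u_{a\to i}.$$
The square bracket in (10) is $e_i+r_{a,i}$, and $\mathbb E_{b_a}[r_{a,i}\mid X_i]=0$. Hence $\partial_tb_i=\nabla\cdot(b_ie_i)$. Differentiating (3) and integrating by parts gives
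$$\frac{d}{dt}\mathcal F=-\sum_i\Big(\mathbb E|e_i|^2+\sum_{a\ni i}\mathbb E|r_{a,i}|^2\Big).$$
On the star at $i$ we have $\nabla_x\log(p_i/\pi_i)=e_i+\sum_{a\ni i}r_{a,i}$. These terms are orthogonal in $L^2$, because the $r_{a,i}$ are centred and independent given $X_i$. The derivative therefore equals $-\mathcal I$. ∎

## 5 Discussion

For smooth log-concave factor graphs, local descent reaches the global minimum of the Bethe free energy at a linear rate. This holds although the problem is not convex and damped BP can be unstable at its solution. Given $\kappa$, the number of UPS sweeps needed for a fixed reduction of the gap does not depend on the graph or on the dimension.

The results have three limitations. First, Theorem 2 counts exact updates of densities, and does not bound the cost of numerical integration or of the inner loop of UPS. Second, Proposition 1 does not address the existence of solutions of (10) on general factor graphs. Third, all our bounds concern the distance to the Bethe optimum, not the error of the Bethe approximation itself.

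The best constant in (7) lies between orders $\kappa$ and $\kappa^2$, and we do not know where. It is also open whether the concave–convex procedure of Yuille (2002) has a comparable rate.

## Appendix A. Entropy factorisation

We use three known results.

**(P)** If $\Phi(x,y)$ is jointly convex, then $y\mapsto-\log\int e^{-\Phi(x,y)}dx$ is convex (Prékopa, 1973).

**(T)** If $\nu\propto e^{-\Phi}$ and $\Phi$ is $\lambda$-strongly convex, then every law $\rho$ satisfies (Bakry et al., 2014)
$$\frac\lambda2W_2^2(\rho,\nu)\le\mathrm{KL}(\rho\|\nu)\le\frac1{2\lambda}I(\rho\|\nu).$$

**(G)** Suppose in addition that $\Phi$ is $\ell$-smooth, that the coordinates are split into blocks $x_1,\dots,x_k$, and that $\mathrm{KL}(\rho\|\nu)<\infty$. Then (Ascolani et al., 2024)
$$\mathrm{KL}(\rho\|\nu)\le\frac\ell\lambda\sum_{j=1}^k\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid X_{-j})\,\|\,\nu(\cdot\mid X_{-j})\big).$$

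### A.1 Proof of Lemma 1

We propagate log-concavity through products and marginalisations by means of (P). Crucinio and Pathiraja (2026) use the same technique for Wasserstein–Fisher–Rao flows.

Each function $V_j-m_{a\to j}$ is $\alpha$-strongly convex. Hence the integral in (1) is finite, and $\mathcal B(m)_{a\to i}$ is convex by (P). The function $\frac{L_a}2|x_i|^2-f_a(x_a)$ is convex in $x_i$, so $\frac{L_a}2|x_i|^2-\mathcal B(m)_{a\to i}$ is convex by Hölder's inequality. Together these show that the new message is $L_a$-smooth.

At a convex fixed point, differentiation under the integral gives (5). The beliefs (2) are then consistent and have strongly convex smooth potentials, so they belong to $\mathcal M$.

It remains to find such a fixed point. Let $K$ be the set of families of convex $L_a$-smooth messages that vanish at the origin. It is closed and convex in the topology of locally uniform convergence of gradients. Put $\sigma(m)=\max_{a,i}|\nabla m_{a\to i}(0)|$. The sets $\{m\in K:\sigma(m)\le r\}$ are compact by the Arzelà–Ascoli theorem.

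For $\theta\in[0,1]$, let $\mathcal B_\theta:K\to K$ be the update for the factors $\theta f_a$. It is jointly continuous in $(\theta,m)$ by dominated convergence, and $\mathcal B_0=0$.

Suppose that $\mathcal B_\theta(m)=m$, with beliefs $b$. Integration by parts gives $\mathbb E_{b_i}[X_i\cdot\nabla V_i]=q_i$. Sum over $i$ and use (5) for the factors $\theta f_a$:
$$\sum_iq_i=\sum_i\mathbb E_{b_i}[X_i\cdot\nabla f_i]+\theta\sum_a\mathbb E_{b_a}[X_a\cdot\nabla f_a]\ge\sum_i\mathbb E_{b_i}\big[\alpha|X_i|^2-|\nabla f_i(0)||X_i|\big].$$
So the second moments are bounded independently of $\theta$ and $m$. By smoothness and (5),
$$|\nabla m_{a\to i}(0)|\le L_a\mathbb E|X_i|+|\mathbb E\nabla m_{a\to i}(X_i)|\le2L_a\mathbb E|X_a|.$$
Hence all these fixed points satisfy $\sigma(m)\le R$ for a single constant $R$.

Choose a continuous function $\theta:K\to[0,1]$ that equals $1$ where $\sigma\le R$ and $0$ where $\sigma\ge R+1$. The map $m\mapsto\mathcal B_{\theta(m)}(m)$ sends $K$ continuously into a compact subset of $K$. By the Schauder–Tychonoff theorem it has a fixed point $m^*$. The bound above gives $\sigma(m^*)\le R$, so $\theta(m^*)=1$. ∎

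### A.2 A transport inequality on the universal cover

Let $\mathbb T$ be the universal cover of the factor graph. It is a tree of variable vertices $v$ and factor vertices $c$. Each vertex has a *type* in the factor graph, and its neighbours correspond bijectively to those of its type. We write $f_v,f_c,L_c,p_v,\pi_v$ for the objects attached to the types, and $\partial v$ for the other variables that share a factor with $v$. Two variables of the same type never share a factor.

The type-preserving automorphisms of $\mathbb T$ form a countable group $\Gamma$. It acts transitively on the vertices of each type and on the edges of each type. A random field $X=(X_v)$, or a tuple of fields, is *invariant* if it has finite second moments and its law is $\Gamma$-invariant. Fix a vertex $v_i$ of each type $i$, and set
$$\langle X,X'\rangle=\sum_i\mathbb E[X_{v_i}\cdot X'_{v_i}],\qquad\|X\|^2=\langle X,X\rangle .$$

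For invariant laws $P$ and $P'$, let $\overline W(P,P')$ be the infimum of $\|X-X'\|$ over invariant couplings. This is a quadratic version of Ornstein's $\bar d$ distance. The infimum is attained, because invariant couplings form a weakly compact set and the cost is lower semicontinuous. The triangle inequality holds because the conditionally independent gluing of two invariant couplings is invariant.

Define
$$g_v(x)=\nabla f_v(x_v)+\sum_{c\ni v}\nabla_vf_c(x_c),\qquad Q_v(\delta)=\sum_{c\ni v}L_c|\delta_c|^2 .$$
Let $(X,X')$ be invariant and $\delta=X-X'$. The expectation of a quantity attached to an edge $(v,c)$ depends only on the type of that edge. We may therefore regroup a sum over the edges at the $v_i$ as a sum over the edges at one vertex $c_a$ of each factor type $a$. This is an instance of the mass transport principle (Aldous and Lyons, 2007). It gives
$$\langle g(X)-g(X'),\delta\rangle\ge\alpha\|\delta\|^2+\sum_a\mathbb E\big[(\nabla f_a(X_{c_a})-\nabla f_a(X'_{c_a}))\cdot\delta_{c_a}\big]\ge\alpha\|\delta\|^2,\tag{12}$$
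$$\sum_i\mathbb E\,Q_{v_i}(\delta)=\sum_a|a|L_a\sum_{j\in a}\mathbb E|\delta_{v_j}|^2\le L\|\delta\|^2.\tag{13}$$

A family $b\in\mathcal M$ defines an invariant Markov field $P_b$. Consider a finite subtree that contains all the variables of each of its factors. On it, $P_b$ has density $\prod_cb_c\prod_vb_v^{1-\deg v}$, with degrees taken in the subtree. Under $P_b$, the pair $(X_v,X_{\partial v})$ is a star, and the law of $X_v$ given all other variables is $p_v(\cdot\mid X_{\partial v})$.

Set $\eta=1/(2L)$. Given a field $Y$, let $p_v^Y$ and $\pi_v^Y$ be the laws $p_v$ and $\pi_v$ multiplied by $e^{-|x-Y_v|^2/(2\eta)}$ and normalised. The next lemma carries the proximal sampler and its Wasserstein contraction (Lee et al., 2021; Chen et al., 2022) over to invariant fields.

**Lemma 3.** From an invariant field $Y$ and independent noise one can construct a field $Z$, with $(Y,Z)$ invariant, such that the following hold.

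(a) Given $Y$ and $(Z_u)_{u\ne v}$, the law of $Z_v$ is $\pi_v^Y(\cdot\mid Z_{\partial v})$.

(b) If $(Y,Y')$ is invariant and the same noise is used for both, then $(Z,Z')$ is invariant and $\|Z-Z'\|\le\|Y-Y'\|/(1+\alpha\eta)$.

*Proof.* Let $(O_v(t))_{t\in\mathbb R}$ be independent stationary Ornstein–Uhlenbeck processes, $dO_v=-\eta^{-1}O_v\,dt+\sqrt2\,dB_v$, independent of $Y$. Consider the equation
$$Z_v(t)=Y_v+O_v(t)-\int_{-\infty}^te^{-(t-s)/\eta}g_v(Z(s))\,ds.\tag{14}$$
Assumption 1 gives
$$\|g_v(Z)-g_v(Z')\|_{L^2}\le L\max_{u\in\{v\}\cup\partial v}\|Z_u-Z_u'\|_{L^2}.\tag{15}$$
The right side of (14) is thus a contraction with constant $\eta L=1/2$ in the norm $\sup_{v,t}\|Z_v(t)\|_{L^2}$. The Picard iterates started from zero commute with $\Gamma$ and with time shifts. Their limit solves (14), is invariant jointly with $Y$, and is stationary in time given $Y$. We take $Z=Z(0)$.

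*Part (a).* Call two variables adjacent if they share a factor, and let $\Lambda_r$ be the ball of radius $r$ around $v$. Let $Z^r$ solve (14) on $\Lambda_r$ and vanish outside it. The same contraction bounds $Z^r$ uniformly in $r$. Put
$$e_k=\sup_{u\in\Lambda_k,\,t}\|Z_u(t)-Z^r_u(t)\|_{L^2}.$$
By (15), $e_k\le e_{k+1}/2$ for $k\le r$. Hence $Z_u^r(0)\to Z_u(0)$ in $L^2$ for every $u$ as $r\to\infty$.

Given $Y$, the process $Z^r$ is a stationary solution of the finite-dimensional Langevin equation
$$dZ_u=-\big[g_u(Z)+\eta^{-1}(Z_u-Y_u)\big]dt+\sqrt2\,dB_u,\qquad u\in\Lambda_r .$$
The potential is strongly convex and smooth, so $Z^r(0)$ has the corresponding Gibbs law. Let $\phi$ and $\psi$ be bounded continuous functions of finitely many coordinates. Then
$$\mathbb E\big[\phi(Z^r_v)\,\psi(Y,Z^r_{-v})\big]=\mathbb E\Big[\psi(Y,Z^r_{-v})\int\phi\,d\pi_v^Y(\cdot\mid Z^r_{\partial v})\Big]$$
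at time $0$. The inner integral is continuous in $Z^r_{\partial v}$, so the identity passes to the limit.

*Part (b).* The difference $\delta(t)=Z(t)-Z'(t)$ is differentiable in $L^2$, with
$$\dot\delta=-\eta^{-1}\big(\delta-(Y-Y')\big)-\big(g(Z)-g(Z')\big).$$
Its norm is constant in time. By (12),
$$0=\langle\delta,\dot\delta\rangle\le-(\eta^{-1}+\alpha)\|\delta\|^2+\eta^{-1}\|\delta\|\,\|Y-Y'\|.\qquad∎$$

**Lemma 4.** Every $b\in\mathcal M$ satisfies
$$L\,\overline W(P_b,P_{b^*})^2\le\min\Big\{36\kappa^2D(b),\ \frac{9\kappa}{\alpha}\mathcal I(b)\Big\}.$$

*Proof.* For an invariant law $P$, draw $X\sim P$ and set $Y=X+\sqrt\eta\,\xi$, where the $\xi_v$ are independent standard Gaussians. Let $\mathsf KP$ be the law of the field $Z$ of Lemma 3. Applying Lemma 3(b) to an optimal coupling, with the same $\xi$ for both fields, gives
$$\overline W(\mathsf KP,\mathsf KP')\le\overline W(P,P')/(1+\alpha\eta).\tag{16}$$
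We claim that
$$\overline W(P_b,\mathsf KP_b)\le2\sqrt{\mathcal D/L},\qquad\mathcal D=\min\{D(b),\ \eta\,\mathcal I(b)/2\}.\tag{17}$$
Conditioning on $Y$ makes the interactions weak relative to the single-variable potentials. We can therefore adapt the comparison argument of Dobrushin (1970) and Marton (2013).

*Step 1: the conditional defect.* Let $X\sim P_b$, and let $v$ have type $i$. Given $Y$ and $(X_u)_{u\ne v}$, the law of $X_v$ is $p_v^Y(\cdot\mid X_{\partial v})$. Put
$$k_i=\mathbb E\,\mathrm{KL}\big(p_v^Y(\cdot\mid X_{\partial v})\,\|\,\pi_v^Y(\cdot\mid X_{\partial v})\big).$$
These two laws are the posteriors of $p_v$ and $\pi_v$ under the same Gaussian channel, so the chain rule gives $k_i\le D_i(b)$. Also, $p_v^Y/\pi_v^Y$ is proportional to $p_v/\pi_v$, and the potential of $\pi_v^Y$ is $\eta^{-1}$-strongly convex. So (T) gives $k_i\le\eta\,\mathcal I_i(b)/2$. Thus $\sum_ik_i\le\mathcal D$.

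*Step 2: resampling an optimal triple.* Consider the invariant triples $(X,Y,Z)$ in which $(X,Y)$ and $(Y,Z)$ have the laws just constructed. Their laws form a nonempty weakly compact set. Choose a triple that minimises $\|X-Z\|$.

Fix a type $i$. Independently at every $v$ of this type, replace $(X_v,Z_v)$ by a draw from a $W_2$-optimal coupling of $p_v^Y(\cdot\mid X_{\partial v})$ and $\pi_v^Y(\cdot\mid Z_{\partial v})$. Use the same measurable choice of coupling at every such $v$ (Villani, 2009, Corollary 5.22). The new triple is then invariant.

None of the sets $\partial v$ contains a variable of type $i$. By successive conditioning, the original $X_v$ of type $i$ are therefore independent given $Y$ and the remaining coordinates of $X$, with laws $p_v^Y(\cdot\mid X_{\partial v})$. So the law of $(X,Y)$ is unchanged. By Lemma 3(a), the same holds for $(Y,Z)$.

Only the $i$th term of $\|X-Z\|^2$ can have changed. Minimality therefore implies, for $v=v_i$,
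$$\mathbb E|X_v-Z_v|^2\le\mathbb E\,W_2^2\big(p_v^Y(\cdot\mid X_{\partial v}),\,\pi_v^Y(\cdot\mid Z_{\partial v})\big).$$

*Step 3: closing the estimate.* Insert the intermediate law $\pi_v^Y(\cdot\mid X_{\partial v})$. By (T), its mean square distance to the first law is at most $2\eta k_i$. Its score differs from that of the second law by at most
$$\sum_{c\ni v}L_c|X_c-Z_c|\le\sqrt{L\,Q_v(X-Z)}.$$
By (T), its distance to the second law is thus at most $\eta\sqrt{L\,Q_v(X-Z)}$. Minkowski's inequality and (13) give
$$\|X-Z\|\le\sqrt{2\eta\mathcal D}+\eta L\|X-Z\|.$$
Since $\eta L=1/2$, this proves (17).

Finally, $D(b^*)=0$, so (17) gives $\overline W(P_{b^*},\mathsf KP_{b^*})=0$. By the triangle inequality, (16) and (17), the distance $w=\overline W(P_b,P_{b^*})$ satisfies
$$w\le2\sqrt{\mathcal D/L}+\frac{w}{1+\alpha\eta}.$$
Hence $w\le2(1+2\kappa)\sqrt{\mathcal D/L}$, and so $Lw^2\le36\kappa^2\mathcal D$. ∎

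### A.3 Proof of Theorem 1

We first bound the cost of changing a boundary condition.

**Lemma 5.** Let $\Phi(x,y)$ be finite, jointly convex and strongly convex in $x$, and let $\nu_y\propto e^{-\Phi(\cdot,y)}$. Suppose that
$$\Phi(x,y+\delta)+\Phi(x,y-\delta)-2\Phi(x,y)\le Q\quad\text{for all }x.$$
Then $\mathrm{KL}(\rho\|\nu_{y+\delta})\le2\,\mathrm{KL}(\rho\|\nu_y)+Q$ for every law $\rho$.

*Proof.* The function $A(y)=-\log\int e^{-\Phi(x,y)}dx$ is convex by (P). Therefore
$$\log\int\frac{\nu_y^2}{\nu_{y+\delta}}\le Q+2A(y)-A(y+\delta)-A(y-\delta)\le Q .$$
The Donsker–Varadhan inequality now gives $\mathbb E_\rho\log(\nu_y/\nu_{y+\delta})\le\mathrm{KL}(\rho\|\nu_y)+Q$. Add $\mathrm{KL}(\rho\|\nu_y)$ to both sides. ∎

Let $(X,X^*)$ be an optimal invariant coupling of $P_b$ and $P_{b^*}$. Put $\delta=X^*-X$ and $w=\|\delta\|$.

**Proof of (6).** For $v=v_i$ we have $b_i=\mathbb E\,p_v(\cdot\mid X_{\partial v})$ and $b_i^*=\mathbb E\,\pi_v(\cdot\mid X^*_{\partial v})$. The second difference of $F_i$ in the direction $\delta_{\partial v}$ is at most $Q_v(\delta)$. Joint convexity of relative entropy and Lemma 5 give
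$$\mathrm{KL}(b_i\|b_i^*)\le2D_i(b)+\mathbb E\,Q_v(\delta).$$
By (13) and Lemma 4, the sum over $i$ is at most $2D(b)+Lw^2\le38\kappa^2D(b)$.

**Proof of (7).** Let $T_i$ be the optimal transport map from $b_i^*$ to $b_i$. For $\zeta\sim b_a^*$, let $\tilde b_a$ be the law of $(T_i(\zeta_i))_{i\in a}$. This defines a consistent family $\tilde b$ with $\tilde b_i=b_i$. By data processing,
$$\mathrm{KL}(\tilde b_a\|\otimes_{i\in a}b_i)\le\mathrm{KL}(b_a^*\|\otimes_{i\in a}b_i^*).$$
In particular $\tilde b\in\mathcal M$. We bound the energy using the smoothness of $f_a$ and (5), and then the convexity of the messages:
$$\begin{aligned}\mathbb E_{\tilde b_a}f_a-\mathbb E_{b_a^*}f_a&\le\sum_{i\in a}\Big(\mathbb E\big[\nabla m^*_{a\to i}(\zeta_i)\cdot(T_i(\zeta_i)-\zeta_i)\big]+\frac{L_a}2W_2^2(b_i,b_i^*)\Big)\\&\le\sum_{i\in a}\Big(\mathbb E_{b_i}m^*_{a\to i}-\mathbb E_{b_i^*}m^*_{a\to i}+\frac{L_a}2W_2^2(b_i,b_i^*)\Big).\end{aligned}$$
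Substitute both bounds in (4), and recall that $b_i^*\propto\exp(-f_i-\sum_{a\ni i}m^*_{a\to i})$. This yields
$$\mathcal G(b)-\mathcal F^*\le\mathcal F(\tilde b)-\mathcal F^*\le\sum_i\mathrm{KL}(b_i\|b_i^*)+\frac L2\sum_iW_2^2(b_i,b_i^*).$$
The last sum is at most $w^2$. By (6) and Lemma 4, the right side is at most $(38+18)\kappa^2D(b)$.

**Proof of (8).** We have $\sum_{a\ni i}(V_i-m_{a\to i})-(d_i-1)V_i=f_i$. Together with (2) and (3), this gives the reparametrisation identity
$$\mathcal F(b)-\mathcal F^*=\sum_a\mathrm{KL}(b_a\|b_a^*)-\sum_i(d_i-1)\mathrm{KL}(b_i\|b_i^*).$$
The first inequality in (8) follows.

For the second, fix a factor vertex $c$ of type $a$. Let $\partial c$ be the variables outside $c$ that share a factor with a variable of $c$. Let $p_c(\cdot\mid y)$ be the law of $X_c$ given $X_{\partial c}=y$. Let $\pi_c(\cdot\mid y)\propto e^{-\Phi_c(\cdot,y)}$, where
$$\Phi_c=f_c+\sum_{v\in c}\Big(f_v+\sum_{c'\ni v,\ c'\ne c}f_{c'}\Big).$$
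Since $\mathbb T$ is a tree, each $c'$ meets $c$ in one variable. So $\Phi_c$ is $\alpha$-strongly convex and $L$-smooth in $x_c$.

The single-variable conditionals of $p_c$ and $\pi_c$ are $p_v$ and $\pi_v$. Moreover $\mathrm{KL}(p_c\|\pi_c)$ is almost surely finite, because $P_b$ has finite entropy and second moments on finite subtrees. Applying (G) and (T) gives
$$\mathbb E\,\mathrm{KL}\big(p_c(\cdot\mid X_{\partial c})\,\|\,\pi_c(\cdot\mid X_{\partial c})\big)\le\min\Big\{\kappa\sum_{i\in a}D_i(b),\ \frac1{2\alpha}\sum_{i\in a}\mathcal I_i(b)\Big\}.$$
For $b^*$ the right side vanishes, so $b_a^*=\mathbb E\,\pi_c(\cdot\mid X^*_{\partial c})$. Joint convexity and Lemma 5 then give
$$\mathrm{KL}(b_a\|b_a^*)\le2\,\mathbb E\,\mathrm{KL}\big(p_c(\cdot\mid X_{\partial c})\,\|\,\pi_c(\cdot\mid X_{\partial c})\big)+\sum_{v\in c}\mathbb E\,Q_v(\delta).$$
In the sum over $a$, each variable type appears at most $\Delta$ times. By (13),
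$$\sum_a\mathrm{KL}(b_a\|b_a^*)\le\Delta\Big(\min\{2\kappa D(b),\ \mathcal I(b)/\alpha\}+Lw^2\Big).$$
Lemma 4 completes the proof of (8).

**Minimality of $b^*$.** We saw in Section 3 that $\mathcal F$ has a minimiser. By Lemma 2, any minimiser $b$ has $D(b)=0$. The second inequality in (8) then forces $b=b^*$. ∎
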